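# Support Vector Proliferation with Overparameterized Fourier Features: A Spatial Localization Perspective

Claude

*Autonomous unpublished manuscript*

**Abstract.** With enough features, every training point becomes a support vector, and the hard-margin SVM equals the minimum-norm interpolator of the labels. For $n$ samples of isotropic Gaussian features, this happens at dimension $d\sim 2n\log n$. For Fourier features of random low-dimensional inputs, only sufficient conditions have been available. We determine the threshold and the limiting probability, for an arbitrary label distribution and for isotropic or weakly spiked bi-level weights. On one-dimensional inputs the probability is $\exp(-c_1n^3\log n/d^2)+o(1)$, where $c_1=12/\pi^3$ for noiseless labels. In every higher fixed dimension it is $\exp(-c_Dn^3/d^2)+o(1)$. We also show that no weighting of the frequencies yields proliferation when $d=o(n^{3/2})$. The explanation is spatial localization: support vectors are lost through interactions of three points, and the logarithm in dimension one is a sum over the side lobes of the Dirichlet kernel.

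## 1 Introduction

The hard-margin support vector machine (SVM) requires each training margin to be at least one. Minimum-norm interpolation requires each margin to equal one. Muthukumar et al. [2] found that sufficient overparameterization makes all the SVM constraints active, so that the two classifiers coincide. This is called *support vector proliferation* (SVP). It gives the SVM a closed form, and has become a standard route to benign-overfitting results for classification [2, 5, 6].

For independent features, the required overparameterization is well understood [3, 4]. A kernel machine, however, computes all its features from the same few input coordinates. The basic example is the Fourier feature map, which was used to illustrate SVP in [2, 3]. Kaushik et al. [8] proved sufficient conditions that apply to it, but the location of the threshold has remained open.

We settle this question using an idea of Narang, Muthukumar and Sahai [1]. In studying adversarial examples, they split a Fourier interpolator into an attenuated signal and a contamination made of Dirichlet kernels. The contamination is *spatially localized* around the training points, and the envelope of its side lobes determines where it can change a prediction. Their analysis concerns the sign of the prediction, for training data on a grid. We apply the same decomposition to the signs of the dual coefficients, for random training data.

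**Our contributions:**

1. For one-dimensional inputs, the SVP threshold is $d\asymp n^{3/2}\sqrt{\log n}$. We compute the limiting probability throughout the transition, with its exact dependence on label noise.
2. In every fixed input dimension $D\ge2$, the threshold is $d\asymp n^{3/2}$, again with an exact limit law.
3. SVP fails for $d=o(n^{3/2})$ under *every* positive weighting of the frequencies. The $n\log n$ threshold of independent features therefore cannot be recovered by tuning the kernel.

**Mechanism for results: close pairs and side lobes.** Informally, take $D=1$ and measure distance in units of $1/d$. Two training points at a small distance $\delta$ have almost equal feature vectors. A third point at distance $\tau$ interacts with them through a side lobe of size $1/\tau$.

If the pair has equal labels, the slope of that lobe can lift one of its members off the margin. If the pair has opposite labels, fitting it creates Gibbs-type ringing of size $1/(\delta\tau)$, which can lift the third point off the margin. Both events need $\delta\tau\lesssim1$. The $j$-th lobe therefore contributes about $n^3/(d^2j)$ failures, and summing over lobes gives the logarithm. In dimension $D\ge2$ close pairs are rarer, and the corresponding sum converges.

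## 2 Related work

**Support vector proliferation:** Hsu, Muthukumar and Xu [3] gave deterministic characterizations of SVP and showed that an effective dimension of order $n\log n$ suffices for Gaussian features. Ardeshir, Sanford and Hsu [4] identified the sharp isotropic threshold $2n\log n$.

The closest work is [8], which builds on [7] to treat bounded orthonormal systems. That approach asks the Gram matrix of the unfavored features to be close to a multiple of the identity. For Fourier features on uniform inputs this requires $d\gg n^2$, since otherwise two inputs may share a main lobe. Near our threshold the Gram matrix is badly conditioned. To our knowledge, neither the exponent $3/2$ nor a superlinear necessary condition was known for these features.

**Clustered nodes:** The near-orthogonality of Fourier subspaces belonging to separated clusters is known from super-resolution [9]. The product construction in Appendix A.2 also comes from that literature [10]. Poisson limits for rare geometric configurations are classical [11, 12]. Our task is to determine the signs of all $n$ interpolation coefficients, which conditioning estimates alone do not provide.

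## 3 Setup

**Data and feature map:** Fix $D\ge1$. The pairs $(x_i,y_i)$, $i\le n$, are i.i.d., with $x_i$ uniform on $(\mathbb R/\mathbb Z)^D$ and $y_i\in\{\pm1\}$. The function $\mu(x)=\mathbb E[y\mid x]$ is fixed and measurable, but otherwise arbitrary.

Let $M=2B+1$ and $d=M^D\ge n$. Given weights $\lambda_\xi=\lambda_{-\xi}>0$, let $\phi(x)\in\mathbb R^d$ be the weighted sine and cosine features with
$$\langle\phi(x),\phi(x')\rangle=\frac1d\sum_{\xi\in\{-B,\dots,B\}^D}\lambda_\xi e^{2\pi i\xi\cdot(x-x')}.$$
A nonzero trigonometric polynomial vanishes on a null set, so the training Gram matrix $K$ is almost surely invertible.

**Definition 3.1 (Proliferation).** The minimum-norm interpolator is $\sum_i\beta_i\phi(x_i)$, where $\beta=K^{-1}y$. Point $i$ is a *violator* if $y_i\beta_i\le0$. SVP is the event that there is no violator.

The SVM minimizes $\|w\|$ subject to $y_i\langle w,\phi(x_i)\rangle\ge1$. By the KKT conditions, SVP holds exactly when all its multipliers are positive, and the two classifiers then coincide [3].

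**Definition 3.2 (Bi-level weights).** Let $s=(2B_0+1)^D$ and $\gamma\ge0$. Put $\lambda_\xi=1+\gamma d/s$ if $\|\xi\|_\infty\le B_0$, and $\lambda_\xi=1$ otherwise. We require, for some fixed $b\in(0,1]$,
$$s\le n^{1-b},\qquad \gamma n/s\le n^{-b}.$$

This includes isotropic weights. Up to normalization, it also includes the ensemble $d\sim n^p$, $s\asymp n^r$, $\gamma=n^{-q}$ of [2] when $r<1<q+r$. The case $r=0$, $q>1$ contains the generalizable-but-brittle regime of [1].

**Rescaled coordinates:** Put $t_i=Mx_i\in\mathbb T=(\mathbb R/M\mathbb Z)^D$. These points have intensity $\rho=n/d$. Differences are represented in $[-M/2,M/2]^D$. The Dirichlet kernel and its envelope are
$$k(t)=\prod_{l=1}^D\frac{\sin\pi t^{(l)}}{M\sin(\pi t^{(l)}/M)},\qquad E(t)=\prod_{l=1}^D\frac1{1+|t^{(l)}|}.$$
The closed form and the Fourier series of $k$ give
$$|\partial^\alpha k|=O(E)\ \ (|\alpha|\le2),\qquad k\ge-\tfrac12,\qquad 1-k(t)\asymp\min(1,|t|^2).\tag{1}$$
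Also $\int_{\mathbb T}E=O(\log^Dd)$, and a shift of length at most one changes $E$ by a bounded factor.

The kernel $k$ reproduces our trigonometric polynomials in $L^2(\mathbb T)$, whose norm we write as $\|\cdot\|$. The bi-level kernel is $k+\gamma k_0$, where $k_0$ is the Dirichlet kernel of the favored frequencies. With $\nu=(s/d)^{1/D}$, we have $|k_0(t)|=O(E(\nu t))$ and $|\nabla k_0(t)|=O(\nu E(\nu t))$.

Throughout, $\tilde O$ hides powers of $\log n$, and $c$ denotes a positive constant.

## 4 Maximum Margin vs Interpolation

Our computation of $\mathbb P(\mathrm{SVP})$ has three steps:

1. We divide the sample into clusters of at most three points.
2. We use the envelope to control the contamination that each cluster receives.
3. We identify the configurations that produce a violator, and count them.

### 4.1 Key ingredients for analysis

In this subsection the weights are bi-level, and
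$$n\rho^2=O(1),\qquad d\le n^3.\tag{2}$$
Choose $L=L_n\to\infty$ with $L\le\log n$. Write $E_{ij}=E(t_i-t_j)$, and link $i$ to $j$ if $E_{ij}\ge1/L$. The connected components are the *clusters*. Put $E(C,C')=\sum_{i\in C,j\in C'}E_{ij}$.

A *pair* is a cluster $C=\{i,j\}$. Its gap is $\delta=\delta_C=|t_i-t_j|$, and we write $\kappa=k(t_i-t_j)$. A pair is *close* if $\delta\le1$. A close pair with opposite labels is a *dipole*.

Give the edge $ij$ the weight $w_{ij}=E_{ij}/\min(1,|t_i-t_j|)$. Let $W_J$ be the sum, over all trees on $J$ distinct sample indices, of the product of their edge weights.

**Lemma 1 (Typical samples).** *With probability tending to one:*

- *(a) all distances between sample points are at least $\max(\nu,\rho/\log n)$;*
- *(b) $W_3=\tilde O(1)$ and $W_4+W_5=\tilde O(\rho)$;*
- *(c) clusters have at most three points, and distances within a three-point cluster are at least $(\log n)^{-2}$;*
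- *(d) $\sup_t\sum_iE(\nu(t-t_i))=\tilde O(n/s)$.*

The next two lemmas hold on this event, uniformly over clusters. Let $V_C$ be the span of $k(\cdot-t_i)$, $i\in C$, and let $\Pi_C$ be the orthogonal projection onto it.

**Lemma 2 (Cluster envelopes).** *For $g\in V_C$ and $C'\ne C$,*
$$|g(t)|+|\nabla g(t)|\le\Gamma_C\|g\|\sum_{i\in C}E(t-t_i),\qquad \|\Pi_C\Pi_{C'}\|\le\Gamma_C\Gamma_{C'}E(C,C').$$
*Here $\Gamma_C=O(1)$ if $|C|\le2$. If $|C|=3$, then $\Gamma_C=\tilde O(1)$, and the coefficients of $g$ on the three kernels are $\tilde O(\|g\|)$.*

**From envelopes to signs.** Following [1], write the interpolator as $a+f$, where
$$a=\gamma\sum_i\beta_ik_0(\cdot-t_i),\qquad f=\sum_i\beta_ik(\cdot-t_i).$$
Then $f(t_i)=z_i:=y_i-a(t_i)$. Let $f_C\in V_C$ interpolate the values $z_i$ on $C$ alone.

**Lemma 3 (Local criteria).**

*(i) For a singleton cluster $\{m\}$,*
$$\beta_m=y_m-\sum_{\text{dipoles }C}\Big[f_C(t_m)+o\big(E(m,C)/\delta_C\big)\Big]+o(1).$$
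*Here $f_C(t_m)=O(E(m,C)/\delta_C)$. The ratios $E(m,C)/\delta_C$, apart from the largest, sum to $o(1)$.*

*(ii) A pair contains no violator if its labels differ or its gap exceeds one.*

*(iii) For a close pair $C=\{i,j\}$, put $E_*=\max_{m\notin C}E_{im}$. Then $\sum_{m\notin C}E_{im}\le E_*+\tilde O(\sqrt{\delta\rho})$. If $y_i=y_j$, the pair contains a violator exactly when*
$$\Big|\sum_{m\notin C}y_m\frac{k(t_j-t_m)-k(t_i-t_m)}{\delta}\Big|\ \ge\ \frac{2(1-\kappa)}{(1+\kappa)\delta}+o(\delta)+o(E_*).$$

*(iv) On a three-point cluster, $\beta$ is within $n^{-b/3}$ of the coefficients obtained by interpolating its three labels alone with the kernel $k$.*

These lemmas are proved in Appendix A.

### 4.2 Expressions for the probability of proliferation

For $\mathbf y\in\{\pm1\}^3$, let $\mathcal B(\mathbf y)$ be the set of $(v,v')\in\mathbb R^{2D}$ for which the sample $0,v,v'$ with labels $\mathbf y$ has a violator under the kernel $\prod_l\sin(\pi t^{(l)})/(\pi t^{(l)})$. Define
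$$c_1=\frac{3}{\pi^3}\Big(3+\int\mu^2\Big),\qquad c_D=\frac16\sum_{\mathbf y}\operatorname{vol}\mathcal B(\mathbf y)\int\prod_{l=1}^3\frac{1+y_l\mu(x)}2\,dx\quad(D\ge2).$$

**Theorem 1.** *We have $0<c_D<\infty$ for every $D$. For bi-level weights and any sequence $d\ge n$,*
$$\mathbb P(\mathrm{SVP})=e^{-\Lambda_n}+o(1),\qquad \Lambda_n=\begin{cases}c_1\,n^3\log n/d^2,&D=1,\\ c_D\,n^3/d^2,&D\ge2.\end{cases}$$

The proof is in Appendix B. In dimension one, label noise moves the constant only from $12/\pi^3$ for noiseless labels to $9/\pi^3$ for pure noise. Unlike the Gaussian transition, this one is coarse: within it, multiplying $d$ by a constant leaves the limit strictly between zero and one.

**Corollary 1.** *Let $d\sim n^p$, $s\asymp n^r$ and $\gamma=n^{-q}$, with $0\le r<1<q+r$. The limit of $\mathbb P(\mathrm{SVP})$ is given by the last two columns of Table 1.*

| Regime | Gaussian features [3] | Fourier, $D=1$ | Fourier, $D\ge2$ |
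|---|---|---|---|
| $1<p<3/2$ | $1$ | $0$ | $0$ |
| $p=3/2$ | $1$ | $0$ | $e^{-c_D}$ |
| $p>3/2$ | $1$ | $1$ | $1$ |

*Table 1: Limiting probability of SVP for features with the same covariance spectrum.*

Thus, for $p>3/2$, every high-probability statement about the classification or adversarial risk of the interpolator also holds for the SVM.

## 5 Arbitrary Weightings

Tapering the weights suppresses side lobes, so one might hope that it lowers the exponent $3/2$. It cannot.

**Theorem 2 (A lower bound for all weights).** *Let the weights $\lambda_\xi=\lambda_{-\xi}>0$ be arbitrary and allowed to depend on $n$. If $n\le d=o(n^{3/2})$, then $\mathbb P(\mathrm{SVP})\to0$.*

In this range clusters can be large and the contamination need not be small, so the proof uses no perturbation expansion. The sample contains many short, nearly collinear triples with equal labels. Conditionally on the other points, SVP forces a certain rational function to bend sharply across each such triple. The degree of this function permits sharp bending at only a vanishing fraction of locations, whatever its coefficients are. Appendix C gives the argument.

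For weights outside Definition 3.2 we prove only this necessary condition. Their exact thresholds remain open.

## A Expressions for the learned coefficients

### A.1 Proof of Lemma 1

Two given points are within distance $\delta\le1$ with probability $O(\delta^D/d)$. The expected number of exceptions to (a) is therefore $O(\rho^2s+n\rho^2/\log n)=o(1)$.

Set $w_{ij}$ to zero at distances below $\rho/\log n$. This changes nothing when (a) holds, and gives $\mathbb Ew_{ij}=\tilde O(1/d)$. Differences along the edges of a tree are independent, so $\mathbb EW_J=\tilde O(n\rho^{J-1})$. Markov's inequality gives (b).

Four connected points would force $W_4\ge L^{-3}$, contradicting (b). Linked points differ by at most $L$ in each coordinate. Hence the expected number of connected triples with a distance below $(\log n)^{-2}$ is $O(n\rho^2L^D(\log n)^{-2D})=o(1)$. This proves (c).

Finally, divide $\mathbb T$ into $s$ cubes of side $1/\nu$. Since $n/s\ge n^b$, a Chernoff bound shows that, with probability tending to one, each contains at most $2n/s$ points. Summing the envelope over the cubes gives (d). ∎

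### A.2 Proof of Lemma 2

For singletons, the first bound is (1). For a pair, $V_C$ has the orthonormal basis
$$\chi_\pm=\frac{k(\cdot-t_j)\pm k(\cdot-t_i)}{\sqrt{2\pm2\kappa}}.$$
Both elements satisfy the first bound by (1), using the mean value theorem for $\chi_-$ when $\delta\le1$.

For a triple, let $\tilde k$ be the normalized Dirichlet kernel of degree $\lfloor B/3\rfloor$, and put
$$P_i(t)=\tilde k(t-t_i)\prod_{j\in C\setminus\{i\}}\big(1-\tilde k(t-t_j)\big).$$
This polynomial has degree at most $B$ in each variable and norm $O(1)$. It vanishes at the other two points, and $P_i(t_i)\ge c(\log n)^{-8}$. The $i$-th coefficient of $g$ is thus $\langle g,P_i\rangle/P_i(t_i)=\tilde O(\|g\|)$, and the first bound follows.

Taking inner products with the same representations shows that, for any $h$ in our polynomial space,
$$\|\Pi_Ch\|\le\Gamma_C\Big(\max_{i\in C}|h(t_i)|+\sup_{[t_i,t_j]}|\nabla h|\Big),\tag{3}$$
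where the gradient term is present only for a close pair. Apply (3) to $h\in V_{C'}$ and enlarge the constants to obtain the second bound. ∎

### A.3 Proof of Lemma 3

We use an elementary inequality. If $\omega_1\ge\omega_2\ge\dots\ge0$, then
$$\sum_{j\ge J}\omega_j\le J\Big(\sum_{j_1<\dots<j_J}\omega_{j_1}\cdots\omega_{j_J}\Big)^{1/J}.\tag{4}$$
Indeed, the sum over each residue class of indices modulo $J$ is at least $J^{-1}\sum_{j\ge J}\omega_j$. Multiplying these $J$ sums proves (4).

When comparing sums with $W_J$, we use that each link has weight at least $1/L$, and that the link of a close pair has weight $\asymp1/\delta$.

**Coupling between clusters.** Put $A_{CC'}=\|\Pi_C\Pi_{C'}\|$ for $C\ne C'$, and $A_{CC}=0$. For $i\in C$, applying (4) to the stars centered at $i$ gives
$$\sum_{j\notin C}E_{ij}\le2/L+3W_4^{1/3}=o(1).\tag{5}$$
The sum of all $E(C,C')$ in which one cluster is a triple is $O(L^2W_4)$. Hence the row sums of $A$ are $o(1)$.

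Set $\sigma_C=1/\delta_C$ for a dipole, $\sigma_C=\max(1,\Gamma_C)$ for a triple, and $\sigma_C=1$ otherwise. Let $u=A\sigma$. Non-dipoles contribute $o(1)$ to each $u_C$. If $|C|\ge2$, dipoles contribute $\tilde O(W_4)$, as one sees by adding a link of $C$ to the tree. Thus
$$u_C=o(1)\ \ (|C|\ge2),\qquad u_{\{m\}}=o(1)+O\Big(\sum_{\text{dipoles }C'}\frac{E(m,C')}{\delta_{C'}}\Big)=\tilde O(1),\tag{6}$$
where the last bound uses $W_3$.

Substitute (6) into $(Au)_C$. The terms with $C'\ne C$ are paths on four vertices and total $\tilde O(W_4)$. Terms with $C'=C$ occur only for a dipole, and total $O(\sigma_C\sum_mE(m,C)^2)$. By (5),
$$(Au)_C=o(\sigma_C).\tag{7}$$

**Size of the contamination.** Let $g_C=\sum_{i\in C}\beta_ik(\cdot-t_i)$ and $h_C=f-g_C$. Since $\Pi_Cf=f_C$,
$$g_C=f_C-\Pi_Ch_C.$$
Put $N_C=\|g_C\|$, $e_C=\|\Pi_Ch_C\|$ and $H=1+\|a\|_\infty$. Bernstein's inequality gives $|\nabla a|=O(\nu\|a\|_\infty)$. The representations in A.2 then give $\|f_C\|=O(H\sigma_C)$. Coordinatewise, therefore,
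$$e\le AN,\qquad N\le O(H)\sigma+AN.$$
The matrix $(I-A)^{-1}$ has nonnegative entries, and $(I-A)(\sigma+u)=\sigma-Au\ge\sigma/2$. It follows that
$$N=O(H)(\sigma+u),\qquad e=O(H)(u+Au)=\tilde O(H).\tag{8}$$

**The signal is attenuated.** We have $a(t)=\gamma\sum_C\langle g_C,k_0(\cdot-t)\rangle$. We claim that the term indexed by $C$ is
$$\tilde O\Big(H\sum_{i\in C}E(\nu(t-t_i))\Big).$$
By (3) and (8), this holds for the part $g_C-f_C$. It holds for the part $f_C$ as well when $C$ is not a dipole.

For a dipole, the coordinates of $f_C$ along $\chi_+$ and $\chi_-$ are $O(H)$ and $O(H/\delta)$. The $\chi_-$ coordinate of $k_0(\cdot-t)$ carries an extra factor $\nu\le\delta$, which proves the claim. Lemma 1(d) now gives $\|a\|_\infty=\tilde O(n^{-b})H$. Hence
$$\|a\|_\infty=\tilde O(n^{-b}),\qquad H=O(1),\qquad N=\tilde O(\sigma).\tag{9}$$

**Part (i).** We have $\beta_m=z_m-\sum_{C\ne\{m\}}g_C(t_m)$. By (7) and (8), non-dipoles contribute $o(1)$. Every pair has $e_C=o(\sigma_C)$, by (6)–(8). Lemma 2 then gives the stated contribution of each dipole. The products of two distinct ratios $E(m,C)/\delta_C$ sum to $O(W_5)$, so (4) proves the last assertion.

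**Part (ii).** For opposite labels, the $\chi_-$ coordinate of $g_C$ has sign $y_j$ and size $\asymp\sigma_C$, while the $\chi_+$ coordinate is $o(\sigma_C)$. Since $2+2\kappa\ge1$, both coefficients have the correct sign. For equal labels and $\delta>1$, the same argument applies with the coordinates exchanged.

**Part (iii).** Stars at $i$ containing the edge $ij$ give $\sum_{m<m'}E_{im}E_{im'}=O(\delta W_4)$, with $m,m'\notin C$. Inequality (4) proves the first assertion.

Suppose $y_i=y_j=y$. Then $e_C=o(1)$, so $h_C=o(1)$ at both points. Also $z_j-z_i=O(\delta\nu\|a\|_\infty)=o(\delta^2)$. The two interpolation equations give
$$\beta_i+\beta_j=\frac{2y+o(1)}{1+\kappa},\qquad \beta_i-\beta_j=\frac{h_C(t_j)-h_C(t_i)+o(\delta^2)}{1-\kappa}.$$
There is a violator exactly when $|\beta_i-\beta_j|\ge y(\beta_i+\beta_j)$. It remains to show that the gradient of $h_C-\sum_{m\notin C}y_mk(\cdot-t_m)$ is $o(\delta)+o(E_*)$ on $[t_i,t_j]$. There are three contributions.

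- Clusters $C'$ with at least two points contribute $\tilde O(\sum_{C'}E(C,C')\sigma_{C'})=\tilde O(\delta W_4)$.
- Replacing $z_m$ by $y_m$ at singletons costs $\tilde O(n^{-b})\sum_mE_{im}$. This is $o(E_*)+o(\delta)$, by the first assertion and $\delta\ge\rho/\log n$.
- Replacing $\beta_m$ by $z_m$ at singletons costs $O(\sum_mE_{im}\sum_{C'}A_{mC'}N_{C'})$. The terms with $C'\ne C$ total $\tilde O(\delta(W_4+W_5))$. Since $N_C=O(1)$, the remaining terms total $O(\sum_mE_{im}^2)=O(E_*^2+\delta W_4)$.

Each contribution has the required size.

**Part (iv).** Here $e_C\le(AN)_C=\tilde O(W_4+W_5)=\tilde O(n^{-1/2})$. Combine this with (9) and the coefficient bound in Lemma 2. ∎

## B Probability calculations: Proof of Theorem 1

We may pass to subsequences. If $n\rho^2\to\infty$, Theorem 2 gives $\mathbb P(\mathrm{SVP})\to0$.

If $d>n^3$, then $\mathbb E\sum_{i\ne j}|k(t_i-t_j)|=O(n^2\log^Dd/d)=o(1)$. Lemma 1(d), whose proof does not use (2), bounds the absolute row sums of $\gamma k_0$ by $o(1)$. Thus $K=I+o(1)$ in the $\ell_\infty$ operator norm, in probability, and $\mathbb P(\mathrm{SVP})\to1$.

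Both limits agree with the theorem once $0<c_D<\infty$ is known. We now assume (2) and $n\rho^2\to\alpha\in[0,\infty)$. If $\alpha=0$, choose $L$ so that $n\rho^2L^{2D}\to0$. With probability tending to one, there is then no three-point cluster.

We use the following case of [12, Theorem 1]. Let $Z=\sum_TI_T$, where each indicator $I_T$ depends only on the samples in the triple $T$. Then
$$|\mathbb P(Z=0)-e^{-\mathbb EZ}|\le\sum_{T\cap T'\ne\emptyset}\mathbb EI_T\,\mathbb EI_{T'}+\sum_{T\cap T'\ne\emptyset,\ T\ne T'}\mathbb E[I_TI_{T'}].\tag{10}$$
We also use that translation is continuous in $L^1$. When averaging over location, points at distance $o(M)$ may therefore be given a common value of $\mu$, at a cost of $o(1)$ in each label probability.

### B.1 Dimension one

Fix a small $\epsilon>0$ and $\theta\in\{1-\epsilon,1+\epsilon\}$. For distinct $i,j,m$, put
$$\delta=t_j-t_i,\qquad\tau=t_m-t_i,\qquad Q=\frac{6k'(\tau)}{\pi^2\delta}.$$
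Call $(i,j,m)$ *$\theta$-critical* if $\rho^{1-\epsilon}\le\delta\le\rho^\epsilon$, $\delta|\tau|\ge\epsilon$, and
$$y_i=y_j,\ |Q|>\theta,\qquad\text{or}\qquad y_i\ne y_j,\ y_iy_mQ>\theta.$$
For such gaps, $1-\kappa\sim\pi^2\delta^2/6$. When $\delta|\tau|\ge\epsilon$, solving the two interpolation equations of a dipole $C=\{i,j\}$ gives
$$f_C(t_m)=y_iQ+o(1).\tag{11}$$

**Counting critical triples.** Criticality forces $\epsilon/\delta\le|\tau|=O(1/\delta)=o(M)$. In this range $k'(\tau)=(\cos\pi\tau+o(1))/\tau$. The mean of $|\cos|$ is $2/\pi$, so the admissible $\tau$ with $|Q|>\theta$ have measure
$$\frac1\delta\Big(\frac{24}{\pi^3}+O(\epsilon)+o(1)\Big).$$
Since $k'$ is odd, each sign of $Q$ accounts for half of this. The labels $y_i,y_j$ agree with probability $(1+\int\mu^2)/2+o(1)$. Integrating over $\delta$, the number $Z_\theta$ of critical triples satisfies
$$\mathbb EZ_\theta=(1+O(\epsilon)+o(1))\,\frac{24}{\pi^3}\cdot\frac{3+\int\mu^2}{4}\;n\rho^2\log\frac1\rho.\tag{12}$$
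If $\Lambda_n$ is bounded away from zero, then $\log(1/\rho)\sim\frac12\log n$, and (12) equals $(1+O(\epsilon)+o(1))\Lambda_n$. If $\Lambda_n\to0$, then (12) tends to zero.

Two distinct critical triples cannot have the same three indices, since $\delta\to0$ and $|\tau|\to\infty$. If they overlap, each new point lies within $O(\rho^{\epsilon-1})$ of the first triple. The error in (10) is therefore $\tilde O(1/n+\rho^\epsilon)=o(1)$.

**Critical triples produce violators.** A $(1+\epsilon)$-critical triple has $w_{ij}w_{im}\ge c$. The weights of all edges leaving it thus sum to $O(W_4)=o(\delta)$. Consequently $\{i,j\}$ and $\{m\}$ are clusters, and $E_*=O(\delta/\epsilon)$. Other dipoles contribute $O(W_5)$ at $m$.

For equal labels, Lemma 3(iii) gives a violator in the pair. For opposite labels, Lemma 3(i) and (11) make $m$ a violator. Hence
$$\mathbb P(\mathrm{SVP})\le\mathbb P(Z_{1+\epsilon}=0)+o(1).\tag{13}$$
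This settles the case $\Lambda_n\to\infty$. From now on $\Lambda_n=O(1)$, so $\alpha=0$.

**Violators come from critical triples.** Put $S=\sum_{m\ne i,j}y_mk'(t_i-t_m)$. For a close pair, (5) shows that the sum in Lemma 3(iii) equals $S+o(\delta)$. By that lemma, any violator requires a close pair with
$$\max(|S|,E_*)\ge c\delta.\tag{14}$$
For fixed indices $i,j$, with $E_*=\max_{m\ne i,j}E_{im}$, we claim that conditionally on $\delta$,
$$\mathbb P\big(\max(|S|,E_*)\ge\eta\big)=O(\rho/\eta)\qquad(\rho\le\eta\le1).\tag{15}$$

Another point lies within $1/\eta$ of $t_i$ with probability at most $2\rho/\eta$. So it suffices to consider the part of $S$ from more distant points. Given $t_i$, its variance is $O(\rho\eta)$. Its mean is $(n-2)/M$ times the convolution of $\mu(\cdot/M)$ with $k'(t)\mathbf 1_{|t|>1/\eta}$.

This convolution operator is bounded on $L^2$, uniformly in $M$ and $\eta$. Indeed,
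$$k'(t)=\frac{\cos\pi t}{t}\cdot\frac{\pi t/M}{\sin(\pi t/M)}+O(t^{-2}),$$
and the second factor is bounded and monotone on $[0,M/2]$. The second mean value theorem and the boundedness of the sine integral then bound the Fourier multiplier. The conditional mean therefore has mean square $O(\rho^2)$ over $t_i$. Chebyshev's inequality proves (15).

By (15), the expected number of close pairs satisfying (14) with $\delta\notin[\rho^{1-\epsilon},\rho^\epsilon]$ is
$$O\big(n\rho^2(1+\epsilon\log n)\big)=O(\epsilon)+o(1).$$
The expected number of triples with $\delta$ inside this interval and $\delta|\tau|<\epsilon$ is also $O(\epsilon)$.

Outside these events, a pair satisfying (14) has its gap in the interval and has $E_*=O(\delta/\epsilon)$. Its other envelope terms sum to $\tilde O(\sqrt{\delta\rho})=o(\delta)$. Lemma 3 and (11) now show that a violator yields a $(1-\epsilon)$-critical triple. Hence
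$$\mathbb P(\mathrm{SVP})\ge\mathbb P(Z_{1-\epsilon}=0)-O(\epsilon)-o(1).$$
Combine this with (10), (12) and (13), and let $\epsilon\to0$.

### B.2 Higher dimensions

By Lemma 3, a violator outside the three-point clusters requires a close pair $\{i,j\}$ with
$$Y:=\sum_{m\ne i,j}E_{im}\mathbf 1_{E_{im}<1/L}\ge c\delta.$$
Since $D\ge2$, the expected number of such pairs is $O(n\rho\,\mathbb E\min(1,Y)^D)=O(n\rho\,\mathbb EY^2)$. The function $E^2$ is integrable on $\mathbb R^D$, so
$$\mathbb EY^2\le\rho\int_{E<1/L}E^2+\tilde O(\rho^2)=o(\rho).$$
These pairs are therefore absent with probability tending to one. In particular, $\mathbb P(\mathrm{SVP})\to1$ if $\alpha=0$.

Let $\alpha>0$. Let $Z_\pm$ count the connected unordered triples whose coefficients, computed from that triple alone with the kernel $k$, satisfy $\min_ly_l\beta_l\le\pm n^{-b/3}$. By Lemma 3(iv),
$$\mathbb P(Z_+=0)-o(1)\le\mathbb P(\mathrm{SVP})\le\mathbb P(Z_-=0)+o(1).$$

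The kernel $k$ converges locally uniformly to the product sinc kernel. For that kernel, each of the three coefficients vanishes only on a null set of configurations. This is because its numerator in Cramer's rule is real-analytic, and is nonzero when the points are far apart.

For fixed $L$, dominated convergence therefore gives $\mathbb EZ_\pm\to\alpha c_D(L)$, where $c_D(L)$ is defined like $c_D$ but restricted to connected configurations. We have $c_D(L)\uparrow c_D$. Choose $L\to\infty$ slowly enough that $\mathbb EZ_\pm\to\alpha c_D$. The error in (10) is $\tilde O(1/n+\rho)$, so $\mathbb P(\mathrm{SVP})\to e^{-\alpha c_D}$.

This holds for every $\alpha>0$. If $c_D=\infty$, a diagonal sequence would have $n\rho^2\to0$ and $\mathbb P(\mathrm{SVP})\to0$, contradicting the case $\alpha=0$. If $c_D=0$, a diagonal sequence would have $n\rho^2\to\infty$ and $\mathbb P(\mathrm{SVP})\to1$, contradicting Theorem 2. ∎

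## C Proof of Theorem 2

For small $\zeta>0$, let $\Omega=\{(v,v'):|v|\le\zeta,\ |v+v'|\le\zeta^2\}$. Draw $t$ uniformly from $\mathbb T$, and independently draw $(v,v')$ uniformly from $\Omega$. For a function $R$, write
$$\Delta R=R(t+v)-R(t+v'),\qquad\Delta^2R=R(t+v)+R(t+v')-2R(t).$$

**Lemma 4.** *Let $R$ be a quotient of real trigonometric polynomials on $\mathbb T$, of degree $O(M)$ in each variable. With probability $1-O(\zeta^{1/4})$,*
$$|\Delta^2R|\le O(\zeta^{1/4})\,|\Delta R|,$$
*and, unless $R\equiv0$, the three values of $R$ are nonzero and have the same sign. The constants do not depend on the coefficients.*

*Proof.* First let $P\not\equiv0$ be a univariate trigonometric polynomial of degree $O(M)$. Factor it in $z=e^{2\pi it/M}$, with roots $z_j$. On the unit circle,
$$|P'/P|=O\big(1+(|F_1|+|F_2|)/M\big),$$
where
$$F_1=\sum_{|z_j|\ge1}\frac{z_j+z}{z_j-z},\qquad F_2=\sum_{|z_j|<1}\frac{1+\bar z_jz}{1-\bar z_jz}.$$
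Each $F=F_l$ has nonnegative real part in the disc, and $F(0)=O(M)$.

We use the classical proof of Kolmogorov's weak-type inequality (see [13]). For $\eta>0$, the bounded harmonic function $\operatorname{Re}(F/(\eta+F))$ is nonnegative, and is at least $1/2$ where $|F|\ge\eta$. The mean value property gives $\mathbb P(|F|\ge\eta)\le2F(0)/\eta$.

The set $\{|P'|\ge\zeta^{-1/2}|P|\}$ consequently has probability $O(\sqrt\zeta)$. It consists of $O(M)$ arcs, so its $2\zeta$-neighborhood also has probability $O(\sqrt\zeta)$. Starting outside that neighborhood, $P$ changes by a factor $1+O(\sqrt\zeta)$ over distance $2\zeta$.

In $D$ variables, join $t$ to $t+v$ and to $t+v'$ by changing one coordinate at a time. Each segment starts at a uniform point. Apply the univariate bound to the numerators and denominators of $R$ and of its nonzero partial derivatives. With probability $1-O(\sqrt\zeta)$, all these functions change by a factor $1+O(\sqrt\zeta)$ along both paths. This proves the sign assertion, and integration gives
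$$\Delta^2R=O(\zeta^{3/2})|\nabla R(t)|,\qquad\Delta R=2\nabla R(t)\cdot v+O(\zeta^{3/2})|\nabla R(t)|.$$
Finally, $|\nabla R(t)\cdot v|\ge\zeta^{5/4}|\nabla R(t)|$ with probability $1-O(\zeta^{1/4})$. ∎

**Adding one triple.** Fix $n-3$ labeled points with linearly independent feature vectors. Let $\hat f_0$ be their interpolator, and let $\Pi$ project onto the orthogonal complement of their features. Add the points $t_0=t$, $t_1=t+v$, $t_2=t+v'$ with a common label $y$. We claim that SVP has probability $O(\zeta^{1/4})$.

Put $G=1-y\hat f_0$ and $w=\sum_{l=0}^2y\beta_l\Pi\phi(t_l)$. The interpolation equations give $\langle w,\Pi\phi(t_l)\rangle=G(t_l)$. If $G\equiv0$, the three coefficients vanish and SVP fails. Otherwise define
$$\psi=\Pi\phi/G,\qquad\Psi=\|\psi\|^2,\qquad X=\Delta\psi,\qquad Y=\Delta^2\psi,$$
with Euclidean norms in feature space.

Apply Lemma 4 to $G$, to $\Psi$, and to $\langle g,\psi\rangle$ for an independent standard Gaussian vector $g$. If $\|Y\|>\|X\|/20$, then $|\langle g,Y\rangle|>|\langle g,X\rangle|/160$ with conditional probability at least $1/2$. Thus, outside an event of probability $O(\zeta^{1/4})$, the values $G(t_l)$ have a common sign and
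$$\|Y\|\le\|X\|/20,\qquad|\Delta^2\Psi|\le|\Delta\Psi|/20.\tag{16}$$

Suppose SVP also holds. Since $\|w\|^2=\sum_ly\beta_lG(t_l)>0$, the common sign is positive. Hence $\bar\psi=w/\|w\|^2$ is a convex combination of the $\psi(t_l)$. Also $\langle w,\psi(t_l)\rangle=1$ for each $l$, so
$$\Psi(t_l)=\|\bar\psi\|^2+\|\psi(t_l)-\bar\psi\|^2.$$
Let $U=\psi(t_0)-\bar\psi$. The vectors $\psi(t_1)-\psi(t_0)$ and $\psi(t_2)-\psi(t_0)$ equal $(Y\pm X)/2$, so $\|U\|\le\|X\|$. Expanding the squares gives
$$\Delta^2\Psi=2\langle U,Y\rangle+\tfrac12\big(\|X\|^2+\|Y\|^2\big)\ge\tfrac25\|X\|^2,$$
$$|\Delta\Psi|=|\langle X,2U+Y\rangle|\le3\|X\|^2.$$
Linear independence gives $X\ne0$ almost surely. This contradicts (16) and proves the claim.

**From one triple to the sample.** Since $n\rho^2\to\infty$, we can let $\zeta\to0$ so slowly that $n\rho^2\zeta^{3D}\to\infty$. Let $Z$ count the ordered triples $(i,j,m)$ with equal labels and $(t_j-t_i,t_m-t_i)\in\Omega$.

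By continuity of translation in $L^1$, three such points have equal labels with probability at least $1/4-o(1)$. Therefore $\mathbb EZ\asymp n\rho^2\operatorname{vol}\Omega\to\infty$. Since $\rho\le1$, a counted triple overlaps $O(1)$ others in conditional expectation, so $\operatorname{Var}Z=O(\mathbb EZ)$.

Applying the claim for each of the two labels gives $\mathbb E[Z\mathbf 1_{\mathrm{SVP}}]=O(\zeta^{1/4})\,\mathbb EZ$. Hence
$$\mathbb P(\mathrm{SVP})\le\mathbb P\big(Z<\tfrac12\mathbb EZ\big)+\frac{2\,\mathbb E[Z\mathbf 1_{\mathrm{SVP}}]}{\mathbb EZ}\longrightarrow0.\qquad∎$$
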